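# Mutual Dimension and Weighted Behavioral Cloning: How Many Verified Trajectories Are Needed at Any Contamination Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-ratio weighted behavioral cloning uses $M$ verified trajectories to reweight $N$ trajectories, a fraction $\alpha$ of which is poisoned. Its known guarantee hides $M$ in a discriminator error that is multiplied by at least $(1-\alpha)^{-2}$ when clipping bias is removed. We study when $M$ can be independent of $\alpha$. Let $d$ be the largest number of trajectories that the losses and the discriminator *logits* both shatter at a scale of order $\varepsilon$. For bounded losses, logits with a free bias, and $N\ge 2M^2/(1-\alpha)$, we show that $M=\tilde O(d/\varepsilon^2)$ suffices for every $\alpha<1$. The weighted risk then approximates the clean risk uniformly, with error of order $\varepsilon$ plus the approximation error of the discriminator class and the Rademacher complexity of the clean part of the data. Both classes may be arbitrarily complex while $d\le5$. For every convex class of finite logits, we prove that finiteness of this dimension at all scales is necessary. The worst-case bounds match up to logarithms when the dimension does not grow at small scales. The results are information-theoretic, and our estimator is not computationally efficient.

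## I. Introduction

Logged control data are plentiful but may be poisoned, while verified demonstrations are scarce. Karpoora Sundara Pandian and Baheri [1] combine the two in Weighted BC. A discriminator is trained to separate a verified reference set from the log, and its odds, clipped at $C$, weight the cloning loss. For losses bounded by $B$, their Theorem 1 bounds the gap between weighted and clean risk by

$$
2C\,\mathfrak R_N+B\sqrt{2C^2\log(2/\delta)/N}+B(1+C)^2\delta_d+B\,E_{\rm clip}. \tag{1}
$$

Here $\mathfrak R_N$ is a Rademacher complexity, $\delta_d$ is the error of the discriminator, and $E_{\rm clip}$ is the clipping bias. They describe (1) as independent of the contamination rate once $C\ge1/(1-\alpha)$. However, $C$ then depends on $\alpha$, and the bound does not say how many verified trajectories make $(1+C)^2\delta_d$ small.

Classical theory gives two answers. If the policy class is simple, one can estimate risks on the reference set alone. If the discriminator class is simple, one can estimate the density ratio itself. We show that neither class needs to be simple, and that the cost need not grow as $\alpha\to1$.

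The closest work is that of Hu and Peale [2]. They introduced the mutual fat-shattering dimension of two classes and showed that it characterizes realizable multiaccuracy from labeled examples. Their functions are bounded and their errors are additive. Rescaling a density ratio into their setting requires accuracy $\varepsilon(1-\alpha)$, so the resulting bounds diverge as $\alpha\to1$. Some divergence is unavoidable when dimension is measured on the discriminator's bounded outputs (Proposition 1). We measure it on the unbounded logits and prove a distribution-learning theorem that needs no bound on any density ratio.

**Our Contributions.**

- We show that a finite class of distributions on a finite set can be learned, in the metric defined by a bounded test class, from $\tilde O(d/\varepsilon^2)$ samples. Here $d$ is the mutual dimension of the log-densities and the tests. The bound does not depend on the size of the class or the domain, and the estimator tolerates misspecification (Theorem 1).
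- We deduce a version of (1) whose reference size is explicit and free of $\alpha$, provided the log is large enough (Theorem 2). As in [1], the reference set is used only to choose weights.
- We prove a lower bound for every convex class of finite logits and every bounded loss class (Theorem 3).
- We give two separations. A discriminator that is easy to learn may still require $M\to\infty$ as $\alpha\to1$. Also, every weighting rule that ignores the policy class can fail when $d\le5$ (Section V).

## II. Related Work

**Weighting and Verified Data.** Xu et al. [4] use discriminator weights for imitation from mixed demonstrations. Discrepancy minimization [5] chooses weights with the loss class in mind, and its guarantees pay for uniform convergence of that class on the target sample. Semi-verified learning was introduced in [6], and [7] gives high-accuracy results for Gaussian means. Those works restrict the clean distribution, whereas we restrict the density ratio.

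**Learning with Two Classes.** Hu, Peale and Reingold [3] characterize realizable multiaccuracy under a known marginal by metric entropy, and [2] treats unknown marginals. From [2] we take the mutual dimension and the idea of encoding the interaction of two classes as a partial concept class. We also use the compression scheme for partial concepts of Alon, Hanneke, Holzman and Moran [12].

**Density Estimation.** Minimum-distance estimators [8], [10] and $\rho$-estimators [9] need no bound on density ratios, but they pay for the complexity of the whole model class. Learning a family of distributions in a weaker metric is studied in [11]. Our final selection step follows Yatracos [8]. Our first stage combines maximal lotteries [14] with a Winnow update [15], and its criterion resembles the coverage of [16]. The main new step is Lemma 1. It yields one distribution that dominates the target up to a factor $\mathrm{poly}(d/\varepsilon)$, except on a set where the losses converge uniformly.

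## III. Methodology

### A. Problem Formulation

The log $\mathcal D$ contains $N$ independent trajectories from $p=(1-\alpha)p_{\rm clean}+\alpha p_{\rm bad}$, where $\alpha<1$. Independently, $\mathcal D_{\rm ref}$ contains $M$ independent trajectories from $p_{\rm clean}$. As in the theorems of [1], no Markov structure is imposed on these laws. Write $w^\star=dp_{\rm clean}/dp\le1/(1-\alpha)$ and

$$
L_{\rm clean}(\pi)=\mathbb E_{p_{\rm clean}}\ell(\tau;\pi),\qquad
\widehat L_{\rm WBC}(\pi)=\frac1N\sum_{i=1}^N w_i\,\ell(\tau_i;\pi),
$$

where $\ell(\tau;\pi)=-\sum_t\log\pi(a_t|s_t)$. Let $\mathcal F=\{\ell(\cdot;\pi)/B:\pi\in\Pi\}$.

A discriminator is described by its logit $g$, which takes values in $[-\infty,\infty)$. Its output is $e^g/(1+e^g)$ and its weight function is $e^g$. Let $\mathcal G$ be the class of logits.

For a signed measure $\mu$, write $\mu f=\int f\,d\mu$ and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$. The empirical measure of a sample $X$ is $P_X$. Constants in $O(\cdot)$ are universal, and we make the usual measurability conventions.

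### B. Mutual Dimension

A class $\mathcal H$ *$\gamma$-shatters* a finite set $A$ if there are thresholds $t:A\to\mathbb R$ with the following property. For every $S\subseteq A$, some $h\in\mathcal H$ satisfies $h\ge t+\gamma$ on $S$ and $h\le t-\gamma$ on $A\setminus S$. The largest size of such a set is $\mathrm{fat}_\gamma(\mathcal H)$. Following [2], define

$$
\dim_\gamma(\mathcal G,\mathcal F)=\sup\{|A|:\ \mathcal G\text{ and }\mathcal F\text{ both }\gamma\text{-shatter }A\}.
$$

We use two published results.

**Fact 1** (Mendelson and Vershynin [13]). There are universal constants $\kappa\ge1$ and $c_*\in(0,1]$ such that the following holds. If $\mathcal H$ maps a finite set into $[-b,b]$ and $0<r<b$, then $\mathcal H$ contains an $r$-cover of itself, in $L_2$ of the uniform measure, of size at most $(2b/r)^{\kappa\,\mathrm{fat}_{c_*r}(\mathcal H)}$.

A *partial concept* is a $\{0,1\}$-valued function that may be undefined at some points. A class of partial concepts shatters a set if it realizes every binary labeling of that set.

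**Fact 2** (one-inclusion prediction [12], [17]). For a partial class of VC dimension at most $d'$, where $d'\ge1$, some rule maps $3d'$ labeled points to a total Boolean function with the following guarantee. If the points are drawn independently from a distribution on the domain of a concept and labeled by that concept, the expected error is at most $1/3$.

As in [12], this gives compression. Fix a concept and at most $n$ points in its domain. By the minimax theorem, some mixture of the rule's outputs, each trained on $3d'$ of these points, is correct at every one of them with probability at least $2/3$. By Hoeffding's inequality, some majority of $\lfloor18\log n\rfloor+1$ outputs is correct at all of them. Thus the concept's labels can be *reconstructed* from a sequence of

$$
h=3d'(\lfloor18\log n\rfloor+1) \tag{2}
$$

labeled points among the $n$.

### C. Estimation on a Finite Set

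Let $\mathcal Q$ be a finite class of distributions on a finite set $\Omega$, and let $\mathcal F$ map $\Omega$ into $[0,1]$. Let $1/\varepsilon\ge2$ be an integer, put $\gamma=c_*\varepsilon/8$, and let $d\ge\max\{1,\dim_\gamma(\log\mathcal Q,\mathcal F)\}$. Table I lists the remaining parameters, with $c$ a sufficiently large universal constant. Note that $\log K=O(\log(d/\varepsilon))$.

**Table I. Parameters of the estimator.**

| Symbol | Value | Role |
|---|---|---|
| $k$ | $\lceil2000\kappa d\rceil$ | size of shattered sets |
| $J$ | $\lfloor(2/\varepsilon)^{\kappa k}\rfloor+1$ | packing bound |
| $m$ | $\lceil4\log(2J)/\varepsilon\rceil$ | block size |
| $H$ | $(m+1)^{32}$ | promotion factor |
| $K$ | $32mH(m/\varepsilon+1)$ | domination factor |
| $n_1$ | $\lceil c\,d\log^3(d/\varepsilon)/\varepsilon^2\rceil$ | fresh samples |
| $n_2$ | $K^2n_1$ | simulated samples |

Given points $(x_i)_{i\in I}$, consider the zero-sum game on $\mathcal Q$ with payoff $\sum_{i\in I}\mathrm{sign}(Q(x_i)-Q'(x_i))$. The payoff is antisymmetric, so the value is zero. An optimal mixed strategy $\Lambda_I$, called a *maximal lottery*, therefore satisfies

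$$
\mathbb E_{Q\sim\Lambda_I}\#\{i\in I:Q(x_i)\ge Q'(x_i)\}\ge|I|/2\quad\text{for all }Q'\in\mathcal Q. \tag{3}
$$

**Algorithm 1 (estimation from samples of an unknown $P$).**

*Stage 1: Build a dominating distribution.* For each of $1/\varepsilon$ fresh blocks $x_1,\dots,x_m$:

1. Choose a uniformly random $S\subseteq[m]$.
2. For each $I\subseteq S$ with $|I|\le k$, create a predictor $e_I=\mathbb E_{Q\sim\Lambda_I}Q$ of weight 1.
3. For each $i\notin S$ in order, record the weighted average $q_i$ of the predictors. Then *promote* each predictor $e$ with $e(x_i)>mHq_i(x_i)$ by multiplying its weight by $H$.

Let $q$ be the average of the uniform distribution on $\Omega$ and all the recorded $q_i$, from all blocks.

*Stage 2: Build tests.* For $Q\in\mathcal Q$, define

$$
a_Q=\min\{Q/q,K\},\qquad b_Q=(1-Kq/Q)_+,\qquad \rho_Q=\log\mathrm{clip}(Q/q,\varepsilon,K/\varepsilon),
$$

with $b_Q=0$ where $Q=0$. Then $Q=a_Qq+b_QQ$. For $t\in\{0,\varepsilon,\dots,1-\varepsilon\}$, let $\mathcal C_t$ consist of the following partial concepts, indexed by $f\in\mathcal F$ and $Q,Q'\in\mathcal Q$:

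$$
x\mapsto\begin{cases}1&\text{if }f(x)\ge t+\varepsilon\text{ and }\rho_Q(x)\ge\rho_{Q'}(x)+\varepsilon,\\0&\text{if }f(x)\le t\text{ and }\rho_Q(x)\le\rho_{Q'}(x)-\varepsilon.\end{cases} \tag{4}
$$

Let $d'=\max\{1,\max_t\mathrm{VC}(\mathcal C_t)\}$ and $n=n_1+n_2$. Draw a fresh sample $X\sim P^{n_1}$. For $V\in\Omega^{n_2}$, let $\Psi(X,V)$ list the reconstructions (2) for all $t$, all sequences of $h$ positions in $(X,V)$, and all labelings. This list has $(2n)^h/\varepsilon$ entries.

*Stage 3: Select.* Return a minimizer $\widehat Q\in\mathcal Q$ of $s=s_1+s_2$, where

$$
s_1(Q)=\sup_{f\in\mathcal F}|(P_X-Q)(fb_Q)|,\qquad
s_2(Q)=\mathbb E_{V\sim q^{n_2}}\max_{\psi\in\Psi(X,V)}|(P_X-Q)(\psi(1-b_Q))|.
$$

### D. Computing Trajectory Weights

**Algorithm 2 (weights for behavioral cloning).**

1. Pool and randomly shuffle $\mathcal D$ and $\mathcal D_{\rm ref}$. Let $\Omega$ be the set of $N+M$ positions.
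2. Consider the distributions $Q_g(i)\propto e^{g(\tau_i)}$, $g\in\mathcal G$, whose atoms are all at most $M^{-2}$. Using only the shuffled pool, choose a finite subset $\mathcal Q$ that is an $\varepsilon$-cover of them in total variation. If there are none, return unit weights.
3. Treat the positions of the reference trajectories as samples. Run Algorithm 1 on $\lceil8\log(8/\delta)\rceil$ disjoint groups of them.
4. Among the outputs, let $\widehat Q$ be the center of the smallest $\|\cdot\|_{\mathcal F}$-ball containing more than half of the outputs.
5. Give the trajectory of $\mathcal D$ at position $i$ the weight $w_i=N\widehat Q(i)$.

## IV. Main Theoretical Results

**Assumptions.** (A1) *Bounded loss:* $0\le\ell\le B$. (A2) *Free bias:* $\mathcal G$ is closed under adding real constants.

Fix any $C\ge1/(1-\alpha)$. With independent uniform signs $\sigma_i$, define

$$
\eta=\inf\{\mathbb E_p|e^g-w^\star|:\ g\in\mathcal G,\ e^g\le C\ \ p\text{-a.s.}\},\qquad
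\mathfrak R^{\rm clean}_n=\mathbb E_{\tau_i\sim p_{\rm clean},\,\sigma}\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(\tau_i)\Big|.
$$

An instance is *realizable* if $w^\star=e^g$ almost surely for some $g\in\mathcal G$. In that case $\eta=0$.

**Theorem 1 (Distribution learning without a ratio bound).** In the setting of Section III-C, Algorithm 1 uses $O(d\log^3(d/\varepsilon)/\varepsilon^2)$ samples. For every distribution $P$ on $\Omega$,

$$
\mathbb E\|\widehat Q-P\|_{\mathcal F}\le5\min_{Q\in\mathcal Q}\mathrm{TV}(P,Q)+O(\varepsilon). \tag{T1}
$$

*Proof.* The sample count is $m/\varepsilon+n_1$. Let $Q^\circ$ attain the minimum, and call the minimum $\theta$.

For each recorded $q_i$, put $\Gamma_i=\{Q^\circ\le32mHq_i\}$. Start with $U_0=\{Q^\circ>0\}$, and obtain $U_j$ from $U_{j-1}$ by removing the sets $\Gamma_i$ of block $j$. Since $Kq\ge32mHq_i$ for all $i$, the function $b_{Q^\circ}$ vanishes outside $U_{1/\varepsilon}$.

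For $U\subseteq\Omega$ and $Z\in\Omega^m$, call a set of $k$ indices *complex* if its points are distinct, lie in $U$, and are $\gamma$-shattered by $\mathcal F$. Let $\nu_U(Z)$ be the largest number of indices covered by disjoint complex sets. Put $u(U)=\mathbb E_{Z\sim P^m}\nu_U(Z)/m$, which is nondecreasing in $U$.

Lemmas 1 and 2 show that the losses converge uniformly on the part that $q$ fails to dominate. Lemmas 3 and 4 show that the tests control the rest.

**Lemma 1.** $\mathbb E\,u(U_{1/\varepsilon})\le32\varepsilon$.

*Proof.* Consider block $j$, and condition on the earlier blocks.

*Few promotions.* By Markov's inequality, the predictors promoted at one step hold at most a $1/(mH)$ fraction of the weight. The total weight starts at no more than $(m+1)^k$ and grows by a factor of at most $1+1/m$ per step. Hence the number of times any predictor is promoted is at most

$$
\frac{1+k\log(m+1)}{\log H}\le\frac k{16}. \tag{5}
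$$

*Complex sets are predictable.* Fix the points of the block and a complex set $A$ for $U_{j-1}$, so that only $S$ is random. For $i\in A$, put $y_Q(i)=\min\{1,Q(x_i)/Q^\circ(x_i)\}$.

Any subset of $A$ that is $\gamma$-shattered by $\{y_Q\}$ is also $\gamma$-shattered by $\log\mathcal Q$. Indeed, its thresholds lie in $[\gamma,1-\gamma]$, and there $(t-\gamma)/(t+\gamma)\le e^{-2\gamma}$. As $\mathcal F$ shatters every subset of $A$, we get $\mathrm{fat}_\gamma(\{y_Q\})\le d$.

Let $\sigma_i=1$ for $i\in S$ and $\sigma_i=-1$ otherwise. Fact 1 at radius $1/16$ and the maximal inequality for a finite class give

$$
\mathbb E_S\max_Q\sum_{i\in A}\sigma_iy_Q(i)\le\frac k{16}+\sqrt{2k\kappa d\log32}\le\frac k8.
$$

Take $I=A\cap S$. By concavity, and by (3) with $Q'=Q^\circ$,

$$
\sum_{i\in A\setminus S}\min\Big\{1,\frac{e_I(x_i)}{Q^\circ(x_i)}\Big\}
\ge\mathbb E_{Q\sim\Lambda_I}\sum_{i\in A\setminus S}y_Q(i)
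\ge\frac{|I|}2-\max_Q\sum_{i\in A}\sigma_iy_Q(i).
$$

The right side has expectation at least $k/4-k/8=k/8$. Whenever $e_I$ is not promoted, $e_I(x_i)\le mHq_i(x_i)$. So (5) gives

$$
\mathbb E_S\sum_{i\in A\setminus S}\min\Big\{1,\frac{mHq_i(x_i)}{Q^\circ(x_i)}\Big\}\ge\frac k{16}.
$$

Each term is at most $1/32+\mathbb 1\{x_i\in\Gamma_i\}$. In expectation, therefore, at least $k/32$ indices $i\in A\setminus S$ have $x_i\in\Gamma_i$.

*Prediction removes mass.* Sum this bound over a largest disjoint family of complex sets, chosen independently of $S$. Averaging over the points gives

$$
\mathbb E\,\#\{i\notin S:x_i\in U_{j-1}\cap\Gamma_i\}\ge m\,u(U_{j-1})/32.
$$

Given $S$, the set $\Gamma_i$ does not depend on $x_i$. The left side thus equals $\mathbb E\sum_{i\notin S}P(U_{j-1}\cap\Gamma_i)$, which is at most $m\,\mathbb E[P(U_{j-1})-P(U_j)]$. Summing over the blocks gives $\sum_j\mathbb E\,u(U_{j-1})\le32$. The lemma follows by monotonicity of $u$. ∎

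**Lemma 2.** If $b:\Omega\to[0,1]$ is fixed and vanishes outside a fixed set $U$, then

$$
\mathbb E_X\sup_{f\in\mathcal F}|(P_X-P)(fb)|\le12\varepsilon+10u(U).
$$

*Proof.* Fix $X$, and draw $m$ of its entries without replacement to form $Z$. Put $u_X=\mathbb E[\nu_U(Z)\mid X]/m$, so that $\mathbb Eu_X=u(U)$. Let $r=5(\varepsilon+u_X)$.

Suppose that $J$ functions $f\mathbb 1_U$ are pairwise more than $r$ apart in $L_1(P_X)$. The Chernoff bound holds for sampling without replacement [18]. They therefore remain pairwise more than $r/2$ apart in $L_1(P_Z)$, except with probability $J^2e^{-rm/8}<1/2$. Also, $\nu_U(Z)\le2u_Xm$ with probability at least $1/2$. Choose $Z$ with both properties.

Delete a largest disjoint family of complex sets from $Z$. On the remaining entries in $U$, we have $\mathrm{fat}_\gamma(\mathcal F)<k$. By Fact 1, $\mathcal F$ has an $\varepsilon$-cover there with fewer than $J$ elements. Two of the $J$ functions share a center, so their $L_1(P_Z)$ distance is at most $2\varepsilon+2u_X<r/2$. This is a contradiction.

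Thus $\{f\mathbb 1_U\}$, and hence $\{fb\}$, has an $r$-cover in $L_1(P_X)$ of size less than $J$. Symmetrization bounds the expectation in the lemma by $2\,\mathbb Er+2\sqrt{2\log(2J)/n_1}\le12\varepsilon+10u(U)$. ∎

**Lemma 3.** Condition on Stage 1, and fix $\phi:\Omega\to[-1,1]$. For every $V$ in the first inequality and every $X$ in the second,

$$
\mathbb E_X\max_{\psi\in\Psi}|(P_X-P)(\phi\psi)|\le\varepsilon,\qquad
\mathbb E_V\max_{\psi\in\Psi}|(P_V-q)(\phi\psi)|\le\varepsilon/K.
$$

*Proof.* We first bound $d'$. If $\mathcal C_t$ shatters $A$, then $\mathcal F$ shatters $A$ at scale $\varepsilon/2\ge\gamma$. Hence $\mathrm{fat}_\gamma(\log\mathcal Q)\le d$ on $A$. Subtracting $\log q$ and clipping do not increase this dimension. By Fact 1, $\{\rho_Q\}$ has an $(\varepsilon/8)$-cover on $A$ of size at most $G=(16\log(K/\varepsilon)/\varepsilon)^{\kappa d}$.

A labeling of $A$ comes from some pair $Q,Q'$, and $\rho_Q-\rho_{Q'}$ is within $\varepsilon/4$ in $L_2$ of a difference of two centers. By the margin in (4), the sign of that difference gives the labeling at all but $|A|/16$ points. A Hamming ball of this radius has at most $2^{|A|/2}$ elements. Therefore $2^{|A|}\le G^22^{|A|/2}$, and $d'=O(d\log(d/\varepsilon))$.

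Each entry of $\Psi$ depends on at most $h$ specified sample positions. Condition on the points at those positions and apply Hoeffding's lemma to the others. The sub-Gaussian maximal inequality bounds the two expectations by

$$
\frac{2h}{n_i}+\sqrt{\frac{2\log(2|\Psi|)}{n_i}},\qquad i=1,2.
$$

Here $h\le\log(2|\Psi|)=O(d'\log^2n)$ and $\log n=O(\log(d/\varepsilon)+\log c)$. For large enough $c$, the bound for $i=1$ is at most $\varepsilon$. Since $n_2=K^2n_1$, the bound for $i=2$ is at most $\varepsilon/K$. ∎

**Lemma 4.** For every $X$ and all $Q,Q'\in\mathcal Q$, we have $\|Q-Q'\|_{\mathcal F}\le s(Q)+s(Q')+10\varepsilon$.

*Proof.* Fix $f\in\mathcal F$, and define the signed measures

$$
\Delta=(a_Q-a_{Q'})q+(b_Q-b_{Q'})P_X,\qquad
\Delta_V=(a_Q-a_{Q'})P_V+(b_Q-b_{Q'})P_X.
$$

Then $\mathbb E_V\Delta_V=\Delta$ and $\mathbb E_V|\Delta_V|(\Omega)\le3$. The identity $Q=a_Qq+b_QQ$ gives

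$$
(Q-Q')f\le\Delta f+s_1(Q)+s_1(Q'). \tag{6}
$$

For each $t$, choose $\psi_t\in\Psi(X,V)$ that agrees with the concept (4) wherever it is defined on $(X,V)$. Let $\bar\psi=\varepsilon\sum_t\psi_t$ be their average. There are three kinds of sample points.

- Where $\rho_Q\ge\rho_{Q'}+\varepsilon$, we have $\Delta_V\ge0$ and $\bar\psi\ge f-\varepsilon$.
- Where $\rho_Q\le\rho_{Q'}-\varepsilon$, we have $\Delta_V\le0$ and $\bar\psi\le f+\varepsilon$.
- Elsewhere, $|a_Q-a_{Q'}|\le\varepsilon+\varepsilon(\varepsilon+a_Q+a_{Q'})$ and $|b_Q-b_{Q'}|\le2\varepsilon$. These follow from $\max\{a_Q,\varepsilon\}=\min\{e^{\rho_Q},K\}$ and $\min\{b_Q,1-\varepsilon\}=(1-Ke^{-\rho_Q})_+$.

The first two kinds contribute at most $3\varepsilon$ to $\mathbb E_V\Delta_V(f-\bar\psi)$. The third contributes at most $6\varepsilon$. Applying Lemma 3 with $\phi=(a_Q-a_{Q'})/K$, we obtain

$$
\Delta f\le\mathbb E_V\max_{\psi\in\Psi}\Delta_V\psi+9\varepsilon\le\mathbb E_V\max_{\psi\in\Psi}\Delta\psi+10\varepsilon.
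$$

Finally, $\Delta=(1-b_Q)(Q-P_X)-(1-b_{Q'})(Q'-P_X)$. The last expectation is thus at most $s_2(Q)+s_2(Q')$. Combine this with (6), and then exchange $Q$ and $Q'$. ∎

We can now finish the proof of Theorem 1. Since $X$ is independent of Stage 1, Lemmas 1 and 2 give $\mathbb Es_1(Q^\circ)\le\theta+332\varepsilon$. Lemma 3 gives $\mathbb Es_2(Q^\circ)\le\theta+\varepsilon$. By Lemma 4 and the choice of $\widehat Q$,

$$
\mathbb E\|\widehat Q-P\|_{\mathcal F}\le\theta+2\,\mathbb Es(Q^\circ)+10\varepsilon\le5\theta+676\varepsilon.\qquad∎
$$

**Theorem 2 (Contamination-independent reference size).** There are universal constants $c_0,c_1>0$ such that the following holds under (A1) and (A2). Let $\varepsilon,\delta\in(0,1/2]$ with $1/\varepsilon$ an integer, let $d\ge\max\{1,\dim_{c_0\varepsilon}(\mathcal G,\mathcal F)\}$, and suppose that

$$
M=\Big\lceil c_1\frac{d\log^3(d/\varepsilon)\log(1/\delta)}{\varepsilon^2}\Big\rceil,\qquad N\ge2CM^2.
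$$

With probability at least $1-\delta$, the weights of Algorithm 2 satisfy

$$
\sup_{\pi\in\Pi}\big|\widehat L_{\rm WBC}(\pi)-L_{\rm clean}(\pi)\big|
\le c_1B\big(\varepsilon+\eta+\mathfrak R^{\rm clean}_{\lfloor N/C\rfloor}\big). \tag{T2}
$$

On this event, any minimizer of $\widehat L_{\rm WBC}$ over $\Pi$ has excess clean risk at most twice the right side. The algorithm does not use $\alpha$, $C$ or $\eta$.

*Proof.* Take $c_0=c_*/8$. Both risks lie in $[0,B]$, so we may assume $\varepsilon\le1/16$ and $\eta\le1/8$. Choose $g^\circ\in\mathcal G$ such that $w^\circ=e^{g^\circ}\le C$ and $\mathbb E_p|w^\circ-w^\star|\le\eta+\varepsilon$.

*(i) The pool.* Put $W=\sum_{i\in\Omega}w^\star(\tau_i)$ and $P(i)=w^\star(\tau_i)/W$. Under $p$, both $w^\star$ and $|w^\circ-w^\star|$ lie in $[0,C]$ and have variance at most $C$. The reference trajectories add at most $MC\le\varepsilon N$ to either sum. By Bernstein's inequality, with probability at least $1-\delta/4$,

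$$
|W/N-1|\le2\varepsilon,\qquad\sum_{i\in\Omega}|w^\circ-w^\star|(\tau_i)\le(\eta+3\varepsilon)N.
$$

Condition on a shuffled pool with these properties. Both $w^\star$ and $w^\circ$ sum to at least $N/2$, so $P$ and $Q_{g^\circ}$ have atoms at most $2C/N\le M^{-2}$. Moreover, $\mathrm{TV}(P,Q_{g^\circ})\le2\eta+6\varepsilon$, so some member of $\mathcal Q$ is within $2\eta+7\varepsilon$ of $P$. By (A2), each $\log Q_g$ is the restriction of a member of $\mathcal G$. Hence $\dim_{c_0\varepsilon}(\log\mathcal Q,\mathcal F)\le d$.

*(ii) The reference positions.* Given the pool, the reference occupies distinct positions $(i_1,\dots,i_M)$ with probability proportional to $\prod_jw^\star(\tau_{i_j})$. This is the law $P^M$ conditioned on distinctness. Under $P^M$, that event has probability at least $1-\binom M2M^{-2}\ge1/2$.

Under $P^M$, Theorem 1 and Markov's inequality place each output within some $r=O(\eta+\varepsilon)$ of $P$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs are this close, except with probability $\delta/8$. The selected ball then has radius at most $2r$ and contains one of them, so $\|\widehat Q-P\|_{\mathcal F}\le3r$. Conditioning on distinctness at most doubles the failure probability.

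*(iii) From the pool to the population.* Removing the reference positions changes $\widehat Qf$ by at most $1/M$. Also, $Pf$ is within $3\varepsilon$ of $N^{-1}\sum_{\mathcal D}w^\star f$. It remains to bound

$$
Y=\sup_{f\in\mathcal F}\Big|\frac1N\sum_{\mathcal D}w^\star f-p_{\rm clean}f\Big|.
$$

Keep each trajectory of $\mathcal D$ independently with probability $w^\star(\tau)/C$. This leaves $n'\sim\mathrm{Bin}(N,1/C)$ independent clean trajectories. Jensen's inequality and symmetrization give $\mathbb EY\le(2C/N)\,\mathbb E[n'\mathfrak R^{\rm clean}_{n'}]$.

The sequence $n\mathfrak R^{\rm clean}_n$ is nondecreasing and subadditive. With $n_0=\lfloor N/C\rfloor$, it follows that $n'\mathfrak R^{\rm clean}_{n'}\le(n'+n_0)\mathfrak R^{\rm clean}_{n_0}$. Thus $\mathbb EY\le4\mathfrak R^{\rm clean}_{n_0}$.

The functions $w^\star f$ are bounded by $C$ and have variance at most $C$. Bousquet's inequality [19] then gives $Y\le2\mathbb EY+O(\sqrt{Cx/N}+Cx/N)$ with probability at least $1-e^{-x}$. For $x=\log(4/\delta)$, the last term is $O(\varepsilon)$. Adding the errors proves (T2). Applying (T2) to a minimizer and a comparator gives the excess-risk bound. ∎

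*Remark.* Suppose $\mathcal G$ contains the logarithm of the clipped weight function trained in [1]. The argument given there shows that $\eta\le(1+C)^2\delta_d+E_{\rm clip}$. Thus (T2) replaces the error of the trained discriminator by that of the best member of the class, even if that member cannot be learned.

**Theorem 3 (Lower bound for convex logit classes).** Assume (A1) and (A2), and let $\mathcal G$ be convex and real-valued. Suppose that $\mathcal G$ and $\mathcal F$ both $\gamma$-shatter a set $A$ of $d\ge48$ trajectories, with thresholds $t$ for $\mathcal G$. Let $\varepsilon\le\gamma^2/10$ and

$$
\log\frac1{1-\alpha}\ge\max_At-\min_At+\frac{5\varepsilon}\gamma. \tag{7}
$$

Consider any procedure that, on every realizable instance, estimates $L_{\rm clean}$ uniformly over $\Pi$ to within $B\varepsilon$ with probability at least $1/2$. Even if it knows $p$, it needs

$$
M\ge\frac{\gamma^2d}{1700\,\varepsilon^2}. \tag{T3}
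$$

If $\mathcal G=-\mathcal G$, then (7) can be replaced by $\alpha\ge5\varepsilon/\gamma$.

*Proof.* The restriction of $\mathcal G$ to $A$ contains the cube $t+[-\gamma,\gamma]^A$. Otherwise, there would be a point $y$ of the cube and a vector $v$ with $\langle v,y\rangle>\langle v,g\rangle$ for each of the $2^d$ shattering functions $g$. The function for $S=\{v>0\}$ contradicts this. If $\mathcal G=-\mathcal G$, averaging the cube with its negative lets us take $t=0$, which justifies the last sentence of the theorem.

Discard a point if necessary, and arrange $A$ into $d_0=\lfloor d/2\rfloor$ pairs. Put $\lambda=5\varepsilon/\gamma\le\gamma/2\le1/4$. For $\sigma\in\{\pm1\}^{d_0}$, let $P_\sigma$ give the two points of pair $j$ the masses $(1\pm\lambda\sigma_j)/(2d_0)$. Let $p\propto e^{-t}$ on $A$.

Up to an additive constant, $\log(P_\sigma/p)$ lies in the cube. By (7), $P_\sigma/p\le1/(1-\alpha)$. Hence $p_{\rm clean}=P_\sigma$ and $p_{\rm bad}=(p-(1-\alpha)P_\sigma)/\alpha$ form a realizable instance. The log has the same law $p$ for every $\sigma$.

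For a signed measure $\mu$ on $A$, take the two shattering functions in $\mathcal F$ for $\{\mu>0\}$ and its complement. Their integrals differ by at least $2\gamma\|\mu\|_1$, so $\|\mu\|_{\mathcal F}\ge\gamma\|\mu\|_1$.

By the Varshamov–Gilbert bound, there are at least $e^{d_0/8}$ sign vectors at pairwise Hamming distance at least $d_0/4$. Their clean laws are at least $\gamma\lambda/2>2\varepsilon$ apart in $\|\cdot\|_{\mathcal F}$, so a successful estimate identifies $\sigma$. Each $P_\sigma$ has KL divergence at most $\lambda^2$ from the uniform law. Fano's inequality now requires $M\lambda^2+\log2\ge d_0/16$. Since $d_0\ge24$, this gives $M\ge d_0/(32\lambda^2)$, which implies (T3). ∎

**Discussion.** Consider realizable instances with an unlimited log, and suppose $\mathfrak R^{\rm clean}_n\to0$, as holds on any countable trajectory space. For convex classes of finite logits, Theorems 2 and 3 give an equivalence:

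> Uniform clean-risk approximation is possible at every accuracy with a reference size independent of $\alpha$ if and only if $\dim_\gamma(\mathcal G,\mathcal F)<\infty$ for all $\gamma>0$.

The two bounds use different scales, so they need not match in general. They match up to logarithms, in the worst case over $\alpha$, when the dimension is constant below a fixed scale. For example, let $\mathcal G$ be a linear space, let the loss take two fixed values, and let $d\ge48$. At constant confidence and small $\varepsilon$, the reference size is $\tilde\Theta(d/\varepsilon^2)$ for *every* $\alpha<1$ above a constant multiple of $\varepsilon$. For $\alpha\le\varepsilon$, unit weights already have bias at most $B\varepsilon$.

## V. Results

### A. Protocol

We compare the theorems with other approaches on two constructed families. Both use one-step trajectories, actions in $\{0,1\}$, and a deterministic expert. Each policy plays a preferred action with probability $3/4$. Thus $B=\log4$, and preferring the wrong action costs $\log3$.

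### B. A Learnable Discriminator Is Not Enough

Let the states be $j=1,2,\dots$, and let $\Pi$ allow any preferred action in each state. Let $\mathcal G$ consist of the logits $g(j,a)=j^2+v_j+b$ with $|v_j|\le1$ and $b\in\mathbb R$.

**Proposition 1.** For $\gamma\le1/2$, the outputs $e^g/(1+e^g)$ have $\mathrm{fat}_\gamma\le2+\log(1/\gamma)$. Nevertheless, for $\varepsilon\le1/90$ and $\alpha$ sufficiently close to 1, the task in Theorem 3 requires

$$
M=\Omega\Big(\varepsilon^{-2}\sqrt{\log\tfrac1{1-\alpha}}\Big).
$$

*Proof.* The trajectories in a shattered set have distinct states. If two of these are $j<j'$, some output is at least $2\gamma$ at $j$ and at most $1-2\gamma$ at $j'$. Its logit satisfies $2j'-3\le g(j')-g(j)\le2\log(1/(2\gamma))$. Thus $j'\le2+\log(1/\gamma)$, which proves the first claim.

For the second, apply Theorem 3 to $A=\{(j,0):j\le d\}$, with $t(j,0)=j^2$, $\gamma=1/3$ and $d=\lfloor\sqrt{\log(1/(1-\alpha))}\rfloor$. ∎

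The outputs have finite fat-shattering dimension at every scale, so they can be learned at a distribution-free rate [20]. In this family, $\delta_d$ can therefore be made small with a sample size free of $\alpha$, while the error in the clean risk cannot.

### C. The Weights Must Depend on the Policy Class

A state is now a pair $(j,z)$, with task $j\in\{0,\dots,n\}$ and context $z\in[Z]$. Let $\mathcal G$ contain every logit that is constant outside a single task. This models an arbitrary attack on one unknown task. Given a feature $\varphi:[Z]\to\{0,1\}$, let $\Pi_\varphi$ contain the policies that prefer $v_j\oplus\varphi(z)$, for $v\in\{0,1\}^{n+1}$.

**Proposition 2.** For all $n,Z,\varphi$ and $\gamma>0$, the mutual dimension is at most 5. Suppose that $\alpha\ge3/4$, $n\ge2M$ and $Z\ge10(M+N)^2$. Then each method below has the stated error for some $\varphi$ and some realizable instance.

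1. For any rule that chooses nonnegative weights on $\mathcal D$ without knowing $\varphi$, with probability at least $2/3$ some minimizer of the weighted loss has excess clean risk at least $(\log3)/2$.
2. Any learner that selects from $\Pi_\varphi$ without using $\mathcal D$ has expected excess clean risk at least $(\log3)/8$.

*Proof.* Two trajectories from one task admit only two loss patterns. A set shattered by the losses therefore has at most one trajectory per task. On such a set of size $r$, constants produce at most $r+1$ threshold patterns, and a logit can alter one further coordinate. Mutual shattering forces $2^r\le(r+1)^2$, so $r\le5$.

Draw $\varphi$ and $v^\star$ uniformly. A clean trajectory has task 0 with probability $1/2$, and otherwise a uniform task in $[n]$. Its context is uniform and its action is $v_j^\star\oplus\varphi(z)$. A poisoned trajectory has task 0, a uniform context, and the opposite action. The ratio $w^\star$ is constant outside task 0, so the instance is realizable.

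With probability at least $19/20$, no context repeats in the data. The actions are then independent fair bits, whichever trajectories are poisoned. Given the data, each task-0 trajectory in $\mathcal D$ is thus clean with probability $(1-\alpha)/(1+\alpha)\le1/7$. By Markov's inequality, clean trajectories hold more than half of the task-0 weight with probability at most $2/7$. Otherwise some minimizer gets $v^\star_0$ wrong. As $(19/20)(5/7)>2/3$, the first claim follows.

Each task $j\ge1$ is absent from the reference set with probability at least $3/4$. A learner that ignores $\mathcal D$ then gets $v_j^\star$ wrong with probability $1/2$. These tasks carry half of the clean mass, which proves the second claim. ∎

The first claim covers Weighted BC with any discriminator trained without knowledge of the policy class. By contrast, $\mathfrak R^{\rm clean}_{n_0}=O(\sqrt{n/n_0})$ in this family. At constant confidence, Theorem 2 gives excess risk $O(\varepsilon)$ with $M=\tilde O(\varepsilon^{-2})$ and $N=O((M^2+n/\varepsilon^2)/(1-\alpha))$, for every $Z$.

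## VI. Conclusions

A contamination-independent guarantee for weighted behavioral cloning is attainable when the losses are bounded, the log is large enough, and the logits, with a free bias, have finite mutual dimension with the losses. For convex classes of finite logits, the dimension condition is also necessary for uniform clean-risk approximation. Attaining the guarantee can require weights that depend on the policy class, and small discriminator error alone does not provide it. We have not optimized the logarithmic factors or the condition $N\ge2CM^2$, and we do not give an efficient algorithm.
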